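# Minimax Regret for Infinite-horizon Average-reward Linear MDPs with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of infinite-horizon average-reward linear MDPs. With $d$-dimensional features, action set $\mathcal A$ and optimal bias span at most $H$, it equals $\sqrt{dHT\min\{d,\log|\mathcal A|\}}$ up to a factor $O(\log^3T)$, once the number of interactions $T$ exceeds a polynomial in $d$ and $H$. A polynomial-time algorithm attains the upper bound from a single trajectory, with no resets and no mixing, communication or exploration assumption. For polynomially many actions, this improves the best published bound, $\widetilde O(H\sqrt{d^3T})$, by a factor $d\sqrt H$.

## 1 Introduction

Wei et al. (2021) showed that average-reward linear MDPs are learnable under the Bellman optimality equation alone. Their algorithm FOPO has regret $\widetilde O(H\sqrt{d^3T})$ but is computationally inefficient. Hong et al. (2025) and Hong and Tewari (2025) later obtained the same bound in polynomial time.

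These results settle the dependence on $T$ and leave open what function approximation costs. A tabular MDP is a linear MDP with $d=|\mathcal X||\mathcal A|$, and its minimax regret is $\widetilde\Theta(\sqrt{dHT})$. In contrast, the published bounds for linear MDPs that we know of are at least linear in $d$, even in the episodic case. The matching lower bounds use exponentially many actions.

We show that the tabular rate extends to all linear MDPs, at the price of a factor $\sqrt{\min\{d,\log|\mathcal A|\}}$, and that this factor is necessary.

**Table 1.** Leading regret terms under Assumptions 1 and 2, with $d_{\mathcal A}=\min\{d,\log_2|\mathcal A|\}$.

| Algorithm | Regret | Polynomial time |
|---|---|---|
| FOPO (Wei et al., 2021) | $\widetilde O(H\sqrt{d^3T})$ | no |
| OLSVI.FH (Wei et al., 2021) | $\widetilde O(\sqrt H(dT)^{3/4})$ | yes |
| Hong and Tewari (2025) | $\widetilde O(H\sqrt{d^3T})$ | yes |
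| **Theorem 5** | $\widetilde O(\sqrt{d\,d_{\mathcal A}HT})$ | yes |
| **Lower bound (Theorem 6)** | $\Omega(\sqrt{d\,d_{\mathcal A}HT})$ | |

The obstacle is adaptivity. A least-squares confidence interval is free of a factor $\sqrt d$ when the design is independent of the noise. Along a single trajectory, the noise at one step is the next state, so it determines the later design. The learner also cannot start over with fresh data, since a region it has left may be unreachable. Adaptivity can have a real cost: linear bandits with $d$ adaptively chosen arms per round have regret $\widetilde\Omega(d^{3/4}\sqrt T)$ (T. Jin, 2026).

Our algorithm SEAL combines three ideas.

1. **Sealing.** Most blocks of the trajectory are set aside unread. A low-rank chain cannot remember the total noise of a block, so this noise stays nearly independent of the later design.
2. **Local opening.** If a set of states is rarely entered or left, a value function can be made constant outside it. Data from outside the set are then almost noiseless. Only sealed data from inside need to be opened.
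3. **Randomized records.** A rule based on exploration values produces such sets. It refreshes each state only $O(\log^2T)$ times, and keeps the cost of outdated estimates within a constant factor.

Our bound has an additive term polynomial in $d$ and $H$. Its degree is very large, and we have not optimized it.

**Related work.** Minimax rates in the tabular case are due to Jaksch et al. (2010), Zhang and Ji (2019), Boone and Zhang (2024) and Zamir et al. (2026). For the different model of linear mixture MDPs, Wu et al. (2022) and Chae et al. (2025) obtain rates linear in $d$. The same dependence appears for episodic linear MDPs in He et al. (2023), Agarwal et al. (2023) and Zhao et al. (2026).

Separating samples to obtain $\sqrt d$ regret goes back to Auer (2002) and Chu et al. (2011), for bandits with oblivious contexts. We also borrow:

- reference value functions (Zhang et al., 2020; He et al., 2023);
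- variance and leverage weights (Zhou and Gu, 2022);
- optimism through a fictitious high-value state (Moulin et al., 2025);
- exponential perturbations (Kalai and Vempala, 2005; Miller et al., 2013).

Lemma 2 is a low-rank analogue of the memory lower bounds for the coin problem (Braverman et al., 2020, 2021).

## 2 Preliminaries

We use the model of Wei et al. (2021). The state space $\mathcal X$ is Borel and $2\le|\mathcal A|<\infty$. The deterministic reward $r\in[-1,1]$ and the kernel $p$ are unknown. At step $t$ the learner picks $a_t$, receives $r_t=r(x_t,a_t)$, and moves to $x_{t+1}\sim p(\cdot|x_t,a_t)$. Write $z=(x,a)$ and $Pf(z)=\int f\,\mathrm dp(\cdot|z)$. The expression $Pf-f$ means $z\mapsto Pf(z)-f(x)$.

**Assumption 1 (Bellman optimality equation).** For a known $H\ge1$, there are $J^*\in\mathbb R$ and a measurable $v^*:\mathcal X\to[0,H]$ with $J^*+v^*(x)=\max_a\{r(x,a)+Pv^*(x,a)\}$.

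**Assumption 2 (Linear MDP).** For a known $\Phi:\mathcal X\times\mathcal A\to\mathbb R^d$, we have $p(\cdot|z)=\Phi(z)^\top\boldsymbol\mu$ and $r(z)=\Phi(z)^\top w_r$. Moreover $\|\Phi\|\le1$, $\|w_r\|\le\sqrt d$, and $\|\int f\,\mathrm d\boldsymbol\mu\|\le\sqrt d\|f\|_\infty$ for all bounded measurable $f$.

The regret is $\mathrm{Reg}_T=\sum_{t\le T}(J^*-r_t)$. With $\Delta=J^*+v^*-r-Pv^*\ge0$ and $\Delta_t=\Delta(z_t)$,
$$J^*-r_t=\Delta_t+Pv^*(z_t)-v^*(x_t).\tag{1}$$
Let $\phi_t=\Phi(z_t)$. Define the noise, variance and energy of a function $f$ by
$$\varepsilon_t(f)=f(x_{t+1})-Pf(z_t),\quad \mathbb V_t(f)=\mathbb E[\varepsilon_t(f)^2|z_t],\quad \mathcal E_t(f)=\mathbb E[(f(x_{t+1})-f(x_t))^2|z_t].$$
Note that $\mathbb V_t\le\mathcal E_t$. The following measure is used only in the analysis.

**Lemma 1.** There is a probability measure $\nu$ with $p(\cdot|z)\le2d\,\nu$ for all $z$.

**Conventions.** $C$ and $O(\cdot)$ involve only absolute constants. Let $\iota=\lceil\log_2T\rceil$ and $\tau=T^{c_0}$. We write $a\lesssim b$ for $a\le C(dH\iota)^Cb$. The exponent in $\tau^{O(1)}$ is an absolute constant independent of $c_0$.

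Only finitely many such expressions occur. Fix $c_0>0$ so small that every such power of $\tau$ is at most $T^{1/200}$. Then fix $C_0$ so large that $T\ge(2dH)^{C_0}$ makes every factor hidden by $\lesssim$ at most $\tau^{1/10}$. We assume this condition on $T$ for the upper bound, since Theorem 5 is trivial otherwise.

## 3 The SEAL Algorithm

SEAL runs for $T'\le T$ steps and receives a lower estimate $J$ of $J^*$. Section 3.5 explains how to supply $J$. Put $g=J^*-J$. The parameters are
$$\epsilon=T^{-1/2},\quad n=\lceil T^{1/10}\rceil,\quad L=4\iota^2,\quad\theta=\tau^4/T,\quad\beta=8\sqrt{d_{\mathcal A}\iota},$$
$$F=\tau^{60},\quad B=\tau^{66},\quad N=F\sqrt T,\quad\gamma=N/(N+1).$$

> **Algorithm 1: SEAL.** For epochs $i=1,2,\dots$:
> 1. Compute a reference $v_i$ and an upper estimate $Q_i$ of $r+Pv_i$ (Section 3.3).
> 2. Compute an exploration value $W_i:\mathcal X\to[F,B]$ and a policy $\pi_i$ (Section 3.4).
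> 3. Draw $\kappa_i$ and form the cells $A_{i,1},\dots,A_{i,L}$. For each $j$, open the past blocks with label $j$ that start in $A_{i,j}$ (Section 3.2).
> 4. Play $\pi_i$ block by block. Stop when one of $\det\Sigma,\det\Gamma,\det\Lambda$ has doubled, or the epoch has lasted at least $T/\tau^4$ steps.

### 3.1 Public and sealed blocks

Time is divided into blocks of $n$ steps. Each block receives an independent uniform label in $\{0,\dots,L\}$. Blocks with label $0$ are *public*. The others are *sealed*: until such a block is opened, later decisions use only its first state and the state in which it ends.

The end state says little about the noise in the block.

**Lemma 2.** Let a fixed deterministic stationary policy generate $x_1,\dots,x_{n+1}$ from a fixed $x_1$. Let $\zeta=\sum_{t\le n}\zeta_t$, where $\zeta_t$ is a function of $(x_t,x_{t+1})$ with $|\zeta_t|\le1$ and $\mathbb E[\zeta_t|x_t]=0$. Then
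$$\mathbb E\big[\mathbb E[\zeta|x_{n+1}]^2\big]\le Cd^{2/9}n^{8/9}.$$

The trivial bound is $n$. The improvement needs no mixing.

The matrices $\Sigma,\Gamma,\Lambda$ start at $I/T$. A public step adds $\phi_t\phi_t^\top$, $\rho'_t\phi_t\phi_t^\top$ and $\rho_t\phi_t\phi_t^\top$ to them, respectively. There are therefore $\lesssim\tau^4$ epochs. Let $\Sigma_i,\Gamma_i,\Lambda_i$ be the values at the start of epoch $i$. Every step of that epoch has weights
$$\rho'_t=\min\big\{1,\ T^{-3/4}\|\phi_t\|_{\Gamma_i^{-1}}^{-2}\big\},\qquad\rho_t=\min\big\{1/s_t,\ \theta\|\phi_t\|_{\Lambda_i^{-1}}^{-2}\big\},\tag{2}$$
where $s_t\ge1$ is a variance estimate defined below.

Let $\mathcal P_i$ be the public steps before epoch $i$, and let $\sigma_i=\|\Phi\|_{\Sigma_i^{-1}}$. Define
$$u_i(f)=\Sigma_i^{-1}\sum_{t\in\mathcal P_i}\phi_tf(x_{t+1}),\qquad u'_i(f)=\Gamma_i^{-1}\sum_{t\in\mathcal P_i}\rho'_t\phi_tf(x_{t+1}).$$
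Define $u_i^r(f)$ like $u_i(f)$, with target $r_t+f(x_{t+1})$.

All regression vectors are rounded to multiples of $T^{-10}$ in $[-T^{10},T^{10}]$. The radii $\eta_h$ below are rounded up to this grid. At the start of each epoch, the three matrices are moved to the grid by adding positive semidefinite matrices of norm at most $T^{-2}$. They thus remain nondecreasing, with ridge terms between $I/T$ and $2I/T$.

### 3.2 Records and cells

Draw $\kappa_i\in[0,2]$ independently with $\Pr(\kappa_i\le y)=(y/2)^\iota$. Set
$$U_0=B/2,\qquad U_i=\min\{U_{i-1},\kappa_iW_i\}.$$
Epoch $i$ is a *record* at $x$ if $\kappa_iW_i(x)<U_{i-1}(x)$. For $j\le L$, the *cell* $A_{i,j}$ consists of the states at which $i$ is the $j$-th record. For fixed $j$ the cells are disjoint, so no block is opened twice.

The reason for this rule is as follows. The function $W_k$ bounds how much of the epoch-$k$ uncertainty any policy can encounter, net of its regret. A minimum of such bounds is a bound of the same kind, in which each state uses the epoch attaining the minimum. Since $U_i\le2W_i$, outdated estimates cost only a constant factor more than current ones.

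### 3.3 Estimation

**Reference.** For $u\in\mathbb R^d$ let
$$\mathsf v_u(x)=\max\big\{0,\ \max_a[\Phi(x,a)^\top u-\tau\sigma_i(x,a)]-J-\tau^2\epsilon\big\}.$$
Starting from $v=0$, repeat $u\leftarrow u_i^r(v)$, $v\leftarrow\mathsf v_u$ for $T$ roun\-ds. Let $\bar u$ be the average of these vectors and set $v_i=\mathsf v_{\bar u}$. The variance estimate in (2) is
$$s_t=\max\{1,\ \phi_t^\top u_i(v_i^2)-(\phi_t^\top u_i(v_i))^2\}.$$

**Local estimates.** Consider a cell $A=A_{k,j}$ with $k<i$. Among the steps before epoch $k$, let $\mathcal I_{k,j}$ be those in label-$j$ blocks starting in $A$. Let $\mathcal O_{k,j}$ be those in public blocks starting outside $A$. Let $M_{k,j}$ be the ridge term of $\Lambda_k$ plus $\sum_{t\in\mathcal I_{k,j}\cup\mathcal O_{k,j}}\rho_t\phi_t\phi_t^\top$. Define
$$\widehat w_{i,k,j}=M_{k,j}^{-1}\sum_{t\in\mathcal I_{k,j}\cup\mathcal O_{k,j}}\rho_t\phi_t\big(r_t+f(x_{t+1})\big),\qquad f=v_i\mathbf 1_A+H\mathbf 1_{A^c}.\tag{3}$$

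Let $Q_i(z)$ be the minimum of $\Phi(z)^\top u_i^r(v_i)+\tau\sigma_i(z)$ and of all the numbers
$$\Phi(z)^\top\widehat w_{i,k,j}+\beta\|\Phi(z)\|_{\Lambda_k^{-1}}\qquad(k<i,\ j\le L,\ x\in A_{k,j}).$$
The bonus and the planning reward are
$$b_i=100\min\{\tau\sigma_i,\ \beta\|\Phi\|_{\Lambda_i^{-1}}\},\qquad c_i=Q_i-v_i-J+b_i+4\epsilon.$$

### 3.4 Planning

We plan for $c_i$ with discount $\gamma$. An uncertain pair $z$ terminates with probability $\chi_i(z)$ and payoff $2B$. Define
$$e_i=\min\{\tau^5B\sigma_i,\ T^{-1/10}\|\Phi\|_{\Gamma_i^{-1}}\},\qquad\chi_i=\min\Big\{1,\ \frac{2e_i+(c_i-B/N)_+}B\Big\},$$
$$(\mathcal G_iq)(z)=2B\chi_i(z)+(1-\chi_i(z))\,\gamma\,(c_i(z)+q(z)),\qquad(\mathcal H_iq)(x)=\max\{F,\ \max_a(\mathcal G_iq)(x,a)\}.$$
Start from $f_0=F$. For $h=1,\dots,T$, compute
$$\eta_h=T^{-0.36}\Big(\sqrt T+\sum_{t\in\mathcal P_i}\big(f_{h-1}(x_{t+1})-\phi_t^\top u_i(f_{h-1})\big)^2\Big)^{1/2},$$
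$$q_h=\max\big\{\Phi^\top u_i(f_{h-1})-\tau^5B\sigma_i,\ \ \Phi^\top u_i'(f_{h-1})-\eta_h\|\Phi\|_{\Gamma_i^{-1}}\big\},\qquad f_h=\mathcal H_iq_h.\tag{4}$$
Define $\bar q$ by the formula for $q_h$, with the two vectors replaced by their averages over $h$ and $\eta_h$ replaced by $T^{-1/10}$. Let $q^+=\max_hq_h$. The outputs are
$$W_i=\min\{B,\mathcal H_i\bar q\},\qquad W_i^+=\mathcal H_iq^+,\qquad\pi_i(x)\in\arg\max_a(\mathcal G_iq^+)(x,a).$$

The algorithm evaluates functions only at visited states. To evaluate $c_i$ at $x$, it computes $W_1(x),\dots,W_{i-1}(x)$ in order from the stored parameters. Hence it uses $\mathrm{poly}(d,|\mathcal A|,T)$ arithmetic operations and feature evaluations.

### 3.5 Guarantees

Let $\omega_i=Q_i-r-Pv_i$ be the estimation error.

**Lemma 3.** Suppose $0\le g\le\tau^2\epsilon$. With probability at least $1-\tau^{-3}$, the following holds in every epoch $i$. We have $W_i\le W_i^+\le4B$. There is a set $\mathcal B_i$ with $\nu(\mathcal B_i)\le T^{-2}$ such that, for $x\notin\mathcal B_i$ and $z=(x,a)$:

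(a) $0\le\omega_i(z)\le2\tau\sigma_i(z)$. If $x\in A_{k,j}$ with $k<i$, then also $\omega_i(z)\le b_k(z)/50+Hp(A_{k,j}^c|z)$.

(b) If $W_i(x)<B$, then $(1+1/N)W_i(x)\ge c_i(z)+PW_i(z)-\epsilon$.

(c) $W_i(x)\ge Ng+2F$.

(d) If $a=\pi_i(x)$, then $(1+1/N)W_i^+(x)\le c_i(z)+PW_i^+(z)+4B\chi_i(z)$.

**Proposition 4.** Under the same condition and on the same event,
$$\sum_{t\le T'}\Delta_t\le R_0+gT'/10,\qquad R_0=C\iota^2\sqrt{d\,d_{\mathcal A}HT}.$$

A run thus improves the estimate of $J^*$ that it was given. The full algorithm uses stages $k=0,1,\dots$ of lengths $T_k=2^k\lceil T/\tau\rceil$, cut off at time $T$.

- Stage $0$ runs the simple algorithm BASE of Lemma 8.
- Stage $k\ge1$ runs SEAL afresh with input $J_k=(\text{total reward of stage }k-1\text{ minus }\iota\sqrt{HT})/T_{k-1}$.
- If the running sum $\sum_{t>T_0}(J_1-r_t)$ ever exceeds $\tau\sqrt T$, BASE is run for all remaining steps.

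**Theorem 5.** Under Assumptions 1 and 2, this algorithm runs in polynomial time and satisfies
$$\mathbb E[\mathrm{Reg}_T]\le C\sqrt{dHT\min\{d,\log|\mathcal A|\}}\,\log^3T+2(2dH)^{C_0}.$$

## 4 A Matching Lower Bound

**Theorem 6.** Let $d\ge9$, $|\mathcal A|\ge8$, $H\ge2$ and $T\ge Cd^2H$. For every algorithm, there is an MDP satisfying Assumptions 1 and 2 on which
$$\mathbb E[\mathrm{Reg}_T]=\Omega\big(\sqrt{dHT\min\{d,\log|\mathcal A|\}}\big).$$

The proof adapts the two-state constructions of Jaksch et al. (2010) and Wu et al. (2022).

## 5 Conclusions and Open Problems

Theorems 5 and 6 give the minimax regret of average-reward linear MDPs in all four parameters, up to logarithmic factors and for polynomially large $T$. Two questions remain. The first is how small the additive term can be made. The second concerns stochastic rewards: local opening uses the fact that all noise comes from the next state, and we do not know whether the same rate holds otherwise.

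## Appendix A. Auxiliary Lemmas

**Proof of Lemma 1.** We use a barycentric spanner (Awerbuch and Kleinberg, 2004). Choose $z_1,\dots,z_{d'}$ whose features form a basis of the feature span, with absolute determinant at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Take $\nu=\frac1{d'}\sum_lp(\cdot|z_l)$. ∎

**Proof of Lemma 2.** Fix a measurable $h:\mathcal X\to[0,1]$. Let $M_t=\mathbb E[h(x_{n+1})|x_t]$ and $\delta_t=\mathbb E[|M_{t+1}-M_t|\mid x_t]$. We first show that
$$\sum_t\mathbb E\delta_t\le C(dn)^{1/3}.\tag{5}$$

Fix $t$. Quantiles of the function $M_{t+1}$ under $\nu$ give points $0=y_0\le\dots\le y_{4d}=1$ such that each open interval $(y_l,y_{l+1})$ has mass at most $1/(4d)$. Given $x_t$, choose $l$ with $M_t\in[y_l,y_{l+1}]$. By Lemma 1, one of the events $\{M_{t+1}\le y_l\}$ and $\{M_{t+1}\ge y_{l+1}\}$ has conditional probability at least $1/4$. The index $l$ and this choice of side form the *type* of $x_t$. There are at most $8d$ types.

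Let primes denote an independent copy of the chain, and let $D_t=\mathbb E|M_t-M_t'|\in[0,1]$. Condition on $(x_t,x_t')$, with $M_t\ge M_t'$ say. The expected increase of $|M-M'|$ is then $2\mathbb E(M'_{t+1}-M_{t+1})_+\ge0$.

Suppose the types agree.

- On $\{M_{t+1}\le y_l\}$, the positive part is at least $(M'_{t+1}-M'_t)_+$, which has mean $\delta_t'/2$.
- On $\{M'_{t+1}\ge y_{l+1}\}$, it is at least $(M_t-M_{t+1})_+$, which has mean $\delta_t/2$.

By independence, the increase is at least $\frac14\min\{\delta_t,\delta_t'\}$ for either side. Hence
$$D_{t+1}-D_t\ge\frac14\int_0^1\sum_{\text{types}}\Pr(\text{type},\ \delta_t>s)^2\,\mathrm ds\ge\frac1{32d}\int_0^1\Pr(\delta_t>s)^2\,\mathrm ds.$$
The last integrals therefore sum to at most $32d$. Also $\sum_t\mathbb E\delta_t^2\le1$. For $u>0$, Cauchy–Schwarz gives
$$\sum_t\mathbb E\delta_t\le\sum_t\Big(\int_0^u\Pr(\delta_t>s)\,\mathrm ds+\frac{\mathbb E\delta_t^2}u\Big)\le\sqrt{32dnu}+\frac1u.$$
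Taking $u=(dn)^{-1/3}$ proves (5).

Now let $\bar\zeta=\mathbb E[\zeta|x_{n+1}]$ and $h=\mathbf 1[\bar\zeta>0]$. Then
$$\tfrac12\mathbb E|\bar\zeta|=\mathbb E[\zeta h]=\sum_t\mathbb E[\zeta_t(M_{t+1}-M_t)]\le C(dn)^{1/3}.$$
Jensen's and Azuma's inequalities give $\mathbb E\bar\zeta^4\le Cn^2$. Finally, $\mathbb E\bar\zeta^2\le(\mathbb E|\bar\zeta|)^{2/3}(\mathbb E\bar\zeta^4)^{1/3}$ by Hölder's inequality. ∎

### A.1 The good event

**Simple functions.** Fix $J$ and all the $\kappa_i$. Consider the matrices and vectors defining all the $v_i,Q_i,W_i$, together with the parameters of one iterate from Section 3.3 or 3.4. They form a list of $\lesssim\tau^8$ numbers of $O(\iota)$ bits each.

Below, we apply concentration to functions and sets obtained from such a list by one of finitely many fixed formulas. These formulas may involve indices and the true MDP. Call a function or set *simple* if it arises in this way from some list. The simple objects form a deterministic family of log-cardinality $\lesssim\tau^8$. The only function we need beyond this family is $W_i^++v_i-v^*$. It is used only in epoch $i$, where it is predictable.

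We use Freedman's inequality with peeling and a union bound, in the following form.

**(F)** Take a fixed family, of log-cardinality $\lesssim\tau^8$, of martingale difference sequences of length at most $T$. With probability $1-1/T$, each sum over a time interval is in absolute value $\lesssim\tau^4\sqrt V+\tau^8R$. Here $V$ is the sum of its conditional variances and $R$ bounds its increments.

**Notation.** Unless stated otherwise, a quantity indexed by $i$ inside a sum over $t$ refers to the epoch containing $t$. Write $\sigma_t=\sigma_i(z_t)$. A block is *surprising* if its $\sigma_t^2$ sum to at least $1$. For a block $m$ with history $\mathcal F_m$ and end state $x_m^{\rm end}$, define
$$\xi_m=\sum_{t\in m}\rho_t\phi_t\varepsilon_t(v^*),\qquad\bar\xi_m=\mathbb E[\xi_m|\mathcal F_m,x_m^{\rm end}],\qquad K_m=\mathbb E[\xi_m\xi_m^\top|\mathcal F_m,x_m^{\rm end}].$$
Let $\mathcal N$ be the set of states that have more than $L$ records or satisfy $|\kappa_kW_k(x)-U_{k-1}(x)|\le\tau^{39}$ for some $k$.

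**Lemma 7.** With probability at least $1-\tau^{-3}$, all of the following hold.

**(E1)** The number of surprising blocks is $O(dL\iota)$. So are the sums $\sum_{t\text{ unsurprising}}\sigma_t^2$, $\sum_t\rho_t'\|\phi_t\|^2_{\Gamma_i^{-1}}$ and $\sum_t\rho_t\|\phi_t\|^2_{\Lambda_i^{-1}}$. In particular, $\sum_{t\in I}\sigma_t\lesssim\sqrt{|I|}$ for every set $I$ of unsurprising steps.

**(E2)** For simple $f$, we have $\|u_i(f)-\int f\,\mathrm d\boldsymbol\mu\|_{\Sigma_i}\lesssim\tau^4(1+\|f\|_\infty)$. If $v$ is a reference or reference iterate with values in $[0,H]$, the $\Sigma_i$-norm errors of $u_i(v)$, $u_i(v^2)$ and $u_i^r(v)$ are $\lesssim1$.

**(E3)** Let $\mathcal D$ be the steps before epoch $k$ in blocks that have a given label and start in a given simple set. For simple $f$,
$$\Big\|\sum_{t\in\mathcal D}\rho_t\phi_t\varepsilon_t(f)\Big\|_{\Lambda_k^{-1}}\lesssim\sqrt\theta\Big(\tau^4\Big(\sum_{t\in\mathcal D}\mathbb V_t(f)\Big)^{1/2}+\tau^8\|f\|_\infty\Big).$$
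The same holds with $(\rho',\Gamma,T^{-3/4})$ in place of $(\rho,\Lambda,\theta)$.

**(E4)** A simple set $S$ is visited $\lesssim|I|\nu(S)+\tau^8$ times in any interval $I$. The number of blocks starting in $S$ is $\lesssim\nu(S)T/n+\tau^8$.

**(E5)** Let $f$ be simple, with range of length at most $R$, and let $I$ be an interval. Then
$$\sum_I\big[\mathcal E_t(f)+(f(x_{t+1})-f(x_t))^2\big]\le CR\min_\pm\sum_I\big((Pf-f)(z_t)\big)_\pm+\tau^9R^2,$$
$$\Big|\sum_I(Pf-f)(z_t)\Big|\le\tau^5\Big(\sum_I\mathcal E_t(f)\Big)^{1/2}+\tau^9R,\qquad\Big|\sum_{\mathcal P_i}(\varepsilon_t(f)^2-\mathbb V_t(f))\Big|\le\tau^9R^2\sqrt T.$$
The first two bounds also hold for $f=W_i^++v_i-v^*$ when $I$ is epoch $i$.

**(E6)** For all $k,j$, each of the matrices
$$M_{k,j}-\Lambda_k\qquad\text{and}\qquad\sum_{m\text{ with label }j\text{ before epoch }k}K_m-\sum_{t\in\mathcal P_k}\rho_t^2\mathbb V_t(v^*)\phi_t\phi_t^\top$$
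lies between $\pm T^{-1/4}\Lambda_k$. Also $\|\sum_{m\subseteq\mathcal I_{k,j}}\bar\xi_m\|_{\Lambda_k^{-1}}\le1/\tau$.

**(E7)** There is a set $\mathcal B$ with $\nu(\mathcal B)\le T^{-2}$ and the following property. Let $S_{k,j}=\sum_{m\subseteq\mathcal I_{k,j}}(\xi_m-\bar\xi_m)$. Whenever $\sum_{m\subseteq\mathcal I_{k,j}}K_m\preceq3\Lambda_k$, we have $\|S_{k,j}\|_{\Lambda_k^{-1}}\le6\sqrt{d\iota}$ and
$$|\Phi(z)^\top\Lambda_k^{-1}S_{k,j}|\le7\sqrt{d_{\mathcal A}\iota}\,\|\Phi(z)\|_{\Lambda_k^{-1}}\qquad(x\notin\mathcal B,\ a\in\mathcal A).$$

**(E8)** All $\kappa_i\ge1$, and $\nu(\mathcal N)\le\tau^{-13}$.

**Proof.** Given the past, a block's label is independent of its content. We may therefore reveal the label before or after the block.

*(E1).* For each of the three matrices, let $X_m$ be the corresponding sum over block $m$, truncated at $1$. For $\Gamma$ and $\Lambda$, the truncation is inactive by (2). At the start of a block, the current matrix is at most twice its value at the start of the epoch, because its determinant has not doubled. Since $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$, a public block raises the log-determinant by at least $X_m/4$. Thus $\sum_{\rm public}X_m=O(d\iota)$. A multiplicative Chernoff bound over the labels gives $\sum_mX_m=O(dL\iota)$.

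*(E2).* Apply the self-normalized inequality of Abbasi-Yadkori et al. (2011, Theorem 1). For a fixed $f$, with probability $1-\delta$ and for all $i$, it bounds $\|\sum_{\mathcal P_i}\phi_t\varepsilon_t(f)\|_{\Sigma_i^{-1}}$ by $C\|f\|_\infty\sqrt{d\iota+\log(1/\delta)}$. Take a union bound. A reference is described by one vector and one matrix, so the references have log-cardinality $\lesssim1$. The ridge and rounding errors are smaller than the stated bounds.

*(E3).* Up to a factor $\sqrt d$, it suffices to test the sum against the columns $\alpha$ of $\Lambda_k^{-1/2}$, rounded to the grid. These satisfy $\|\alpha\|_{\Lambda_l}\le2$ for all $l\le k$. For a fixed grid vector $\alpha$, retain only the epochs $l$ with $\|\alpha\|_{\Lambda_l}\le2$. This is a predictable restriction, and in these epochs (2) gives $|\rho_t\alpha^\top\phi_t|\le2\sqrt\theta$. Now apply (F). The proof for $\Gamma$ is the same.

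*(E4).* Use Lemma 1 and (F).

*(E5).* With $w=\sup f-f$,
$$\mathcal E_t(f)=(Pw^2-w^2)(z_t)+2w(x_t)(Pf-f)(z_t).$$
The first terms sum to at most $R^2$ plus a martingale of variance at most $4R^2\sum\mathcal E_t(f)$. Apply (F) and absorb the square root into the left side. Replacing $f$ by $-f$ gives the other sign. The remaining claims are direct applications of (F).

*(E6).* Test against grid vectors as in (E3), using bilinear forms for matrices. For a fixed simple set $A$, both matrices are martingales indexed by blocks, because labels $0$ and $j$ are equally likely. Their increments are $\lesssim n^2\theta$. So (F) bounds them by $\tau^{O(1)}n^{3/2}/\sqrt T\le T^{-1/4}$.

Next, $\alpha^\top\bar\xi_m$ has conditional mean zero. By Lemma 2, its conditional variance is $\lesssim\theta n^{8/9}$. So (F) bounds the last sum by $\tau^{O(1)}n^{-1/18}\le1/\tau$.

*(E7).* Generate the run in the following equivalent order. For a sealed block, first sample only its end state. Sample its interior, conditional on both endpoints, when it is opened. The law of the run is unchanged, since the interior affects nothing before then.

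Just before the opening in epoch $k$, the matrix $\Lambda_k$, the set $\mathcal I_{k,j}$ and the corresponding $\bar\xi_m,K_m$ are determined. The interiors of these blocks are still unsampled and independent. For $\|\alpha\|_{\Lambda_k}=1$ we have $|\alpha^\top\xi_m|\le nH\sqrt\theta$. Under the variance condition, Bernstein's inequality gives, for $1\le\ell\lesssim1$ and with probability $1-2e^{-\ell}$,
$$|\alpha^\top S_{k,j}|\le\sqrt{6\ell}+2\ell nH\sqrt\theta\le3\sqrt\ell.$$
Taking $\ell=4\iota$ for the $d$ columns of $\Lambda_k^{-1/2}$ gives the norm bound. If $d_{\mathcal A}=d$, this implies the pointwise bound.

Otherwise take $\ell=\ln|\mathcal A|+4\iota\le5d_{\mathcal A}\iota$. For each cell and each fixed $x$, the bound fails for some action with probability at most $2T^{-4}$. There are at most $T$ cells. Fubini's theorem and Markov's inequality give $\nu(\mathcal B)\le T^{-2}$ with probability $1-2/T$.

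*(E8).* We have $\Pr(\kappa_k<1)\le1/T$. The variable $\kappa_k$ is independent of $(W_k,U_{k-1})$ and has density at most $\iota/2$. Since $W_k\ge F$, a fixed state has a near-tie in some epoch with probability $\lesssim\tau^4\tau^{39}/F=\tau^{-17}$.

Conditional on a record at $x$, the value $\log_2U(x)$ falls by at least $1/\iota$ with probability at least $1/2$. If all $\kappa_k\ge1$, then $U(x)\in[F,B/2]$, so at most $\iota^2$ such falls occur. Thus the probability of having all $\kappa_k\ge1$ and more than $L$ records is at most $\Pr(\mathrm{Bin}(4\iota^2,\frac12)\le\iota^2)\le e^{-\iota^2/2}$.

By Fubini and Markov, (E8) fails with probability $\lesssim\tau^{-4}$. The other events fail with total probability $O(1/T)$. ∎

### A.2 The starting algorithm

The following is a variant of the clipped, reverse-order value iteration of Hong et al. (2025).

**Lemma 8.** A polynomial-time algorithm BASE, run for $S\le T$ steps from any state, has regret $\lesssim\sqrt S$ with probability at least $1-1/T$.

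**Proof.** Keep a target $J'$, initially $1$. To plan, let $\Sigma=I+\sum\phi_t\phi_t^\top$ over all past steps, and set $f_0=H$. For $h\le S$, compute
$$q_h=\Phi^\top\Sigma^{-1}\sum_t\phi_t(r_t+f_{h-1}(x_{t+1}))+\beta_0\|\Phi\|_{\Sigma^{-1}},\qquad f_h=\mathrm{clip}_{[0,H]}(\max_aq_h-J'),$$
where $\beta_0=CdH\sqrt\iota$. Replan whenever the determinant doubles. At step $t$ let $h=S-t+1$. While $\max_aq_h(x_t,a)<J'$ and $J'>-1$, lower $J'$ by $S^{-1/2}$ and replan. Then play greedily for $q_h$.

The self-normalized inequality and the covering argument of C. Jin et al. (2020, Appendix D) give $0\le q_h-r-Pf_{h-1}\le2\beta_0\|\Phi\|_{\Sigma^{-1}}$ throughout, with probability $1-1/(2T)$.

If $J'\le J^*$, induction gives $f_h\ge v^*$ and $\max_aq_h\ge J'$, so $J'$ is not lowered. Hence $J'\ge J^*-S^{-1/2}$ always, and there are $O(\sqrt S+d\iota)$ plans. At each step,
$$J'-r_t\le2\beta_0\|\phi_t\|_{\Sigma^{-1}}+Pf_{h-1}(z_t)-f_h(x_t).$$
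Sum using the elliptical potential bound and Azuma's inequality. Each change of plan costs at most $H$. ∎

## Appendix B. Omitted Analysis in Section 3

Until the proof of Theorem 5, assume $0\le g\le\tau^2\epsilon$ and work on the event of Lemma 7. Put
$$\psi_i=v_i-v^*,\qquad Y_i=W_i+\psi_i,\qquad Y_i^+=W_i^++\psi_i.$$
The definitions give the identity
$$c_i=g-\Delta+\omega_i+b_i+4\epsilon+P\psi_i-\psi_i.\tag{6}$$
Let $\mathcal B_i$ be the set of states at which Lemma 3(a) fails for some action. This set is simple. Call a time $t'$ *safe* if $\sum_{t\le t'}\Delta_t\le\tau^2\sqrt T$.

### B.1 The reference and the cells

**Lemma 9.** In every epoch, $0\le v_i\le v^*$ and
$$r+Pv_i-v_i\le J+2\tau^2\epsilon+2\tau\sigma_i.\tag{7}$$
If $t'$ is safe, the following also hold.

(i) For each $i$, the sum of $\mathcal E_t(\psi_i)$ over steps $t\le t'$ in epochs $1,\dots,i$ is at most $\tau^{O(1)}\sqrt T$.

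(ii) There are $y_t\ge0$ with $\sum_{t\le t'}y_t\le\tau^{O(1)}\sqrt T$ and $\mathbb V_t(v^*)\le2s_t+y_t$. On unsurprising steps, also $s_t\le1+2\mathbb V_t(v^*)+y_t$.

**Proof.** Since $J+\tau^2\epsilon\ge J^*$, (E2) and induction show that all reference iterates lie in $[0,v^*]$. By convexity of $u\mapsto\mathsf v_u$, the function $v_i$ is at most the average of iterates $1,\dots,T$. That average exceeds the average of iterates $0,\dots,T-1$ by at most $H/T$. Thus $\Phi^\top\bar u\ge r+Pv_i-H/T-\tau\sigma_i$, which proves (7).

By (7), $P\psi_i-\psi_i\le\Delta+2\tau^2\epsilon+2\tau\sigma_i$. On the steps in (i), $\sigma_i(z_t)\le\sigma_t$. There are $\lesssim n$ surprising steps, each with drift at most $H$. Hence (E1) and (E5) give (i).

On unsurprising steps, (E2) gives $|s_t-\max\{1,\mathbb V_t(v_i)\}|\lesssim\sigma_t$. Each of $\mathbb V_t(v_i)$ and $\mathbb V_t(v^*)$ is at most twice the other plus $2\mathcal E_t(\psi_i)$. On surprising steps take $y_t=H^2$. Now (E1) and (i) give (ii). ∎

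Since $\omega_i\le2\tau\sigma_i$ everywhere by (E2), inequality (7) implies $c_i\le B/(2N)+104\tau\sigma_i$. Therefore
$$(c_i-B/N)_+\le\min\{104\tau\sigma_i,\ (104\tau\sigma_i)^2N/B\}.\tag{8}$$

Write $x\sim_kx'$ if $x$ and $x'$ have the same records among epochs $1,\dots,k$.

**Lemma 10.** Suppose that $t'$ is safe and that Lemma 3 holds for epochs $1,\dots,k$. Let $\bar x_t$ be the first state of the block containing $t$. Then
$$\sum_{t\le t',\,x_t\notin\mathcal N}p(\{x'\not\sim_kx_t\}|z_t)\lesssim\tau^{-2}\sqrt T,\qquad\sum_{t\le t'}p(\{x'\not\sim_k\bar x_t\}|z_t)\lesssim\tau^{-13}T.$$

**Proof.** For $l\le k$, let $Z_l=\min\{Y_l,B-H\}$, so that $|Z_l-W_l|\le H$. If $Z_l(x)=B-H$, then $PZ_l-Z_l\le0$ at $x$. Otherwise $W_l(x)<B$. In that case, for $x\notin\mathcal B_l$, Lemma 3(a,b) and (6) give $PZ_l-Z_l\le\Delta+B/N$.

By (E4), $\mathcal B_l$ is visited $\lesssim\tau^8$ times. Since $B/N=\tau^6\epsilon$, the positive drifts sum to $O(\tau^6\sqrt T)$. Applying (E5) and summing over $l$ gives
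$$\sum_{l\le k}\sum_{t\le t'}\big[\mathcal E_t(Z_l)+(Z_l(x_{t+1})-Z_l(x_t))^2\big]\lesssim\tau^4B\tau^6\sqrt T=\tau^{76}\sqrt T.\tag{9}$$

Suppose $x\notin\mathcal N$ and $x'\not\sim_kx$. Then some $W_l$ differs between $x$ and $x'$ by at least $\tau^{39}/4$. Hence $|Z_l(x')-Z_l(x)|\ge\tau^{39}/8$. Markov's inequality and (9) give the first claim.

By (E4) and (E8), blocks starting in $\mathcal N$ contain $\lesssim\tau^{-13}T$ steps. In any other block, write $Z_l(x')-Z_l(\bar x_t)$ as a sum of at most $n$ one-step differences. Cauchy–Schwarz, Markov's inequality and (9) bound the contribution of these blocks by $\lesssim n^2\tau^{-2}\sqrt T\le\tau^{-13}T$. ∎

### B.2 Proof of Lemma 3

We prove by induction that the lemma holds in epoch $i$ and that the end of epoch $i$ is safe. Assume both statements for all earlier epochs.

**Step 1: estimation.** Fix $A=A_{k,j}$ with $k<i$, and let $f$ be as in (3). By (2) and Lemma 9(ii),
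$$\sum_{t\in\mathcal P_k}\rho_t^2\mathbb V_t(v^*)\phi_t\phi_t^\top\preceq\Big(2+\theta\sum_ty_t\Big)\Lambda_k\preceq\tfrac52\Lambda_k.$$
Together with (E6), this verifies the variance condition of (E7).

Let $w=w_r+\int f\,\mathrm d\boldsymbol\mu$. Then $\widehat w_{i,k,j}-w=M_{k,j}^{-1}(S_{k,j}+S')$. Apart from ridge and rounding terms of $\Lambda_k^{-1}$-norm $\lesssim T^{-1/2}$, the remainder is
$$S'=\sum_{m\subseteq\mathcal I_{k,j}}\bar\xi_m+\sum_{t\in\mathcal I_{k,j}}\rho_t\phi_t\varepsilon_t(f-v^*)+\sum_{t\in\mathcal O_{k,j}}\rho_t\phi_t\varepsilon_t(f).$$
The variances in the last two sums satisfy
$$\mathbb V_t(f-v^*)\le2\mathcal E_t(\psi_i)+2H^2p(A^c|z_t),\qquad\mathbb V_t(f)\le H^2p(A|z_t).$$
In each sum, the relevant probability is at most $p(\{x'\not\sim_k\bar x_t\}|z_t)$. Lemmas 9 and 10 therefore bound the total variance by $\lesssim\tau^{-13}T$. By (E3) and (E6),
$$\|S'\|_{\Lambda_k^{-1}}\lesssim\tau^4\sqrt{\theta\tau^{-13}T}=\tau^{-1/2}.$$

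By (E6), replacing $M_{k,j}^{-1}$ by $\Lambda_k^{-1}$ changes the error at $z$ by $\lesssim T^{-1/4}\|\Phi(z)\|_{\Lambda_k^{-1}}$. Hence (E7) gives
$$|\Phi(z)^\top\widehat w_{i,k,j}-r(z)-Pf(z)|\le\beta\|\Phi(z)\|_{\Lambda_k^{-1}}\qquad(x\notin\mathcal B).$$
We also have $0\le Pf-Pv_i\le Hp(A^c|\cdot)$ and $\sigma_i\le\sigma_k$. Combined with (E2), this proves (a) outside $\mathcal B$. So $\mathcal B_i\subseteq\mathcal B$.

**Step 2: the planning iterates.** Suppose $F\le f_{h-1}\le4B$. Let $V_h=\sqrt T+\sum_{\mathcal P_i}\mathbb V_t(f_{h-1})$. By (E2) and the last bound in (E5),
$$\tau^{-O(1)}V_h\le T^{0.72}\eta_h^2\le\tau^{O(1)}V_h.$$
By (E3), the $\Gamma_i$-norm error of $u_i'(f_{h-1})$ is at most $\tau^{O(1)}T^{-3/8}\sqrt{V_h}\le\eta_h$. By (E2), the $\Sigma_i$-norm error of $u_i(f_{h-1})$ is at most $\tau^5B$. Both radii in (4) are thus valid, and $q_h\le Pf_{h-1}\le4B$.

Where $\chi_i=1$, we have $\mathcal G_iq_h=2B$. Elsewhere $c_i\le B/N+B\chi_i$, so
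$$\mathcal G_iq_h\le2B\chi_i+(1-\chi_i)(4B+B\chi_i)\le4B.$$
By induction on $h$, all radii are valid and all $f_h$ lie in $[F,4B]$.

Next we bound the average radius. Let $w_h=5B-f_h-\psi_i\in[0,5B]$. Combine (6), part (a) and $q_h\ge Pf_{h-1}-2\tau^5B\sigma_i$. Also use $(1-\chi_i)\gamma y\ge y-5B(\chi_i+1/N)$, valid for $y\le5B$. Outside $\mathcal B_i$, this gives
$$w_h-Pw_{h-1}\le\Delta+2\tau^5B\sigma_i+5B(\chi_i+1/N).$$
By (8), $B\chi_i\le\tau^{O(1)}\sigma_i$. On surprising steps and in $\mathcal B_i$, use the trivial bound $5B$ instead. Thus, for the steps before epoch $i$, there are $a_t\ge0$ with $\sum_ta_t\le\tau^{O(1)}\sqrt T$ and $w_h(x_t)\le Pw_{h-1}(z_t)+a_t$. Squaring gives
$$\mathbb V_t(w_{h-1})\le Pw_{h-1}^2(z_t)-w_h(x_t)^2+10Ba_t.$$
Sum over these steps. By (E5), we may replace $Pw_{h-1}^2(z_t)$ by $w_{h-1}(x_t)^2$ at total cost $\tau^{O(1)}\sqrt T$. Averaging over $h$ then telescopes. With Lemma 9(i), we obtain $\frac1T\sum_hV_h\le\tau^{O(1)}\sqrt T$. Therefore
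$$\frac1T\sum_h\eta_h\le\tau^{O(1)}T^{-0.11}\le T^{-1/10}.$$

**Step 3: parts (b), (c) and (d).** The last bound and convexity give $\bar q\le\frac1T\sum_hq_h$. Let $\bar f=\mathcal H_i\bar q$. Since $\mathcal H_i$ is convex and monotone,
$$W_i\le\bar f\le\frac1T\sum_{h=1}^Tf_h\le\max_hf_h=W_i^+\le4B.$$
Validity of the radii also gives
$$\bar q\ge\frac1T\sum_{h=1}^TPf_{h-1}-2e_i\ge P\bar f-4B/T-2e_i.$$

Suppose $W_i(x)<B$. Then $\mathcal G_i\bar q<B$ for every action at $x$. This forces $\chi_i<1$ and $y:=\gamma(c_i+\bar q)<B$. Hence
$$W_i(x)\ge y+\chi_i(2B-y)\ge y+2e_i\ge\gamma(c_i+PW_i-4B/T),$$
which proves (b).

For (c), choose $x\notin\mathcal B_i$ within $\epsilon/4$ of the infimum of $Y_i$ outside $\mathcal B_i$. Choose an action with $\Delta(z)=0$. By Lemma 1, $(PY_i-Y_i)(z)\ge-\epsilon/2$. Either $W_i(x)=B$, or (b) and (6) give $W_i(x)\ge Ng+\frac52F$. The latter inequality holds in both cases. At every other state outside $\mathcal B_i$, the value of $W_i$ is smaller by at most $2H+1$. This proves (c).

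For (d), note that $q^+\le PW_i^+$. Outside $\mathcal B_i$, we have $W_i^+>F$ by (c), and $c_i+PW_i^+\ge0$ by (6). So the greedy action satisfies
$$W_i^+=\mathcal G_iq^+\le2B\chi_i+\gamma(c_i+PW_i^+),$$
which proves (d).

**Step 4: safety.** Let $t'$ be the end of the current epoch. In the following sums, $t\le t'$ and $i$ again denotes the epoch containing $t$.

Call $t$ *ordinary* if it is unsurprising and $x_t\notin\bigcup_{l\le i}\mathcal B_l$. Let $\sum'$ denote a sum over ordinary steps. By (E1) and (E4), at most $\tau^{O(1)}n$ steps are not ordinary. On ordinary steps, (d) and (6) give
$$\Delta+W_i^+/N\le g+\omega_i+b_i+4\epsilon+4B\chi_i+PY_i^+-Y_i^+.\tag{10}$$

By (E1), the number of steps with $\rho_t'<1$ is $\lesssim T^{3/4}$. Use the first term of $e_i$ on these steps and the second term on the rest. With (8), this gives
$${\sum}'B\chi_i(z_t)\lesssim\tau^5BT^{3/8}+T^{2/5}+\tau^{-4}\sqrt T.$$
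Also $\sum'(\omega_i+b_i)(z_t)\le102\tau\sum'\sigma_t\lesssim\tau\sqrt T$.

By (10), the negative parts of $PY_i^+-Y_i^+$ therefore sum to at most $\tau^{O(1)}\sqrt T$. Applying (E5) in each epoch gives $|\sum_t(PY_i^+-Y_i^+)(z_t)|\le\tau^{O(1)}T^{1/4}$. Sum (10), paying $O(B)$ for each step that is not ordinary:
$$X:=\sum_t\Big(\Delta_t+\frac{W_i^+(x_t)}N\Big)\le gt'+{\sum}'(\omega_i+b_i)(z_t)+5\sqrt T.\tag{11}$$
By (c),
$$\sum_t\Delta_t\le X-gt'+\sqrt T.\tag{12}$$
Thus $\sum_t\Delta_t\lesssim\tau\sqrt T$, so $t'$ is safe. ∎

### B.3 Proof of Proposition 4

Use (11) and (12) with $t'=T'$. In particular, $X\le2\tau^2\sqrt T$. By (E1), any set of $\lesssim T\tau^{-4}$ ordinary steps contributes $\lesssim\sqrt T/\tau$ to $\sum'(\omega_i+b_i)$. Call such a set *negligible*.

**Current bonuses.** Since $Pv^*-v^*\le2$, (E5) gives $\sum_t\mathbb V_t(v^*)\le CHT$. Lemma 9(ii) then gives $\sum's_t\le CHT$. By (E1), the steps with $\rho_t<1/s_t$ are negligible. Cauchy–Schwarz on the other steps yields
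$${\sum}'b_i(z_t)\le\sqrt T+100\beta\Big({\sum}'s_t\Big)^{1/2}\Big(\sum_t\rho_t\|\phi_t\|_{\Lambda_i^{-1}}^2\Big)^{1/2}\le C\iota^2\sqrt{d\,d_{\mathcal A}HT}.\tag{13}$$

**Outdated bonuses.** Define
$$\widetilde U_i=\min\{B/2,\ \kappa_1Y_1,\dots,\kappa_iY_i\}.$$
At an ordinary step $t$, let $l=l_t$ attain this minimum at $x_t$. The index $l=0$ stands for $B/2$, and we put $b_0=0$. We claim that, at $z_t$,
$$b_l\le2\Delta+3W_i^+/N+\widetilde U_i-P\widetilde U_i.\tag{14}$$
For $l=0$ this is immediate. For $l\ge1$ we have $W_l(x_t)\le B/2+H<B$. So Lemma 3(a,b) and (6) give
$$\widetilde U_i-P\widetilde U_i\ge\kappa_l(Y_l-PY_l)\ge b_l-2\Delta-\kappa_lW_l/N.$$
Minimality of $l$ gives $\kappa_lW_l\le\kappa_iW_i+4H\le3W_i^+$ at $x_t$. This proves (14).

By (14), the positive parts of $P\widetilde U_i-\widetilde U_i$ sum to at most $\tau^{O(1)}\sqrt T$. Since $\widetilde U_i$ is simple, (E5) bounds their signed sum by $\tau^{O(1)}T^{1/4}$. Summing (14) therefore gives
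$${\sum}'b_{l_t}(z_t)\le3X+\sqrt T.\tag{15}$$

**Estimation errors.** Three kinds of ordinary steps are negligible.

1. Steps with $x_t\in\mathcal N$, by (E4) and (E8).
2. Steps with $x_t\in\bigcup_jA_{i,j}$ for the current epoch $i$. Epochs have length $O(T/\tau^4)$ and $\sum_i\nu(\bigcup_jA_{i,j})\le L$, so (E4) applies.
3. Steps at which $x_t$ has no record up to epoch $i$. Here $W_i^+(x_t)\ge B/4$, so there are at most $4NX/B\le8T\tau^{-4}$ of them.

At any other ordinary step, the last record $k$ of $x_t$ up to epoch $i$ satisfies $k<i$, and $x_t\in A_{k,j}$ for some $j\le L$. Since $x_t\notin\mathcal N$, epoch $k$ attains $U_i(x_t)$ with margin greater than $\tau^{39}>4H$. It therefore also attains $\widetilde U_i(x_t)$ uniquely, so $l_t=k$.

Lemma 3(a), the first bound of Lemma 10 for the last epoch, and (15) now give
$${\sum}'\omega_i(z_t)\le\tfrac3{50}X+O(\sqrt T).$$
Insert this and (13) into (11). We obtain $X\le\frac{50}{47}gT'+C\iota^2\sqrt{d\,d_{\mathcal A}HT}$. Since $3/47<1/10$, inequality (12) finishes the proof. ∎

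### B.4 Proof of Theorem 5

As above, $\sum_{t\le T}\mathbb V_t(v^*)\le CHT$ with probability $1-O(1/T)$, whatever the actions. Freedman's inequality for the single function $v^*$ and (1) then give, for every interval $I$,
$$\Big|\sum_I(J^*-r_t)-\sum_I\Delta_t\Big|\le\iota\sqrt{HT}\le R_0.$$

Let $R_k$ be the sum of $\Delta_t$ over stage $k$, and let $g_k=J^*-J_k$. Then
$$0\le g_{k+1}T_k\le R_k+2R_0\qquad(k\ge1).$$
For stage $0$, Lemma 8 gives regret $\lesssim\sqrt{T/\tau}$. Its sum of $\Delta_t$ is thus at most $2R_0$, and $0\le g_1T_0\le4R_0$.

First consider the process without the final safeguard. Suppose $0\le g_kT_{k-1}\le4R_0$. Then $g_k\lesssim\tau\epsilon$, so $g_k\le\tau^2\epsilon$ and Proposition 4 applies. It gives
$$R_k\le R_0+\tfrac8{10}R_0\le2R_0,$$
and hence $0\le g_{k+1}T_k\le4R_0$.

There are at most $\iota$ stages. So, with probability $1-O(\iota\tau^{-3})$, the regret on every interval is $O(\iota R_0)<\tau\sqrt T$. Since $J_1\le J^*$, the safeguard is not triggered on this event.

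On the complementary event, the safeguard and Lemma 8 bound the regret by $\lesssim\tau\sqrt T+g_1T\lesssim\tau\sqrt T$, except with probability $O(1/T)$. The regret never exceeds $2T$. The complementary event therefore contributes $O(\sqrt T)$ to the expectation, and $\mathbb E[\mathrm{Reg}_T]=O(\iota R_0)$. ∎

## Appendix C. Omitted Analysis in Section 4

**Proof of Theorem 6.** Let
$$k=\min\{\lfloor\log_8|\mathcal A|\rfloor,\lfloor d/9\rfloor\},\quad S=\lfloor d/(9k)\rfloor,\quad n_0=\lfloor T/S\rfloor,\quad\delta=\frac1{2H},\quad\alpha=\sqrt{\frac\delta{8n_0}}.$$
The condition on $T$ ensures $k\alpha\le\delta$.

The states are $(y,s)\in\{0,1\}\times\mathbb Z_S$. The reward is $y$, the clock $s$ advances by one at every step, and initially $y=0$. The actions are $a\in[8]^k$, with duplicates added if needed. For a hidden $\mathbf i\in[8]^{S\times k}$, the coordinate $y$ moves as follows:

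- from $1$ to $0$ with probability $\delta$;
- from $0$ to $1$ with probability $\delta+\alpha\sum_j\mathbf 1[a_j=\mathbf i_{s,j}]$.

Use the features $\Phi((1,s),a)=\mathbf e_s$ and $\Phi((0,s),a)=\frac1k\sum_j\mathbf e_{s,j,a_j}$. Their dimension is $S(8k+1)\le d$. Associate with $\mathbf e_{s,j,l}$ the upward probability $\delta+k\alpha\mathbf 1[l=\mathbf i_{s,j}]$. Every coordinate then corresponds to a probability measure, so Assumption 2 holds.

Assumption 1 holds with $v^*(y,s)=y/(2\delta+k\alpha)\le H$. At $y=0$, each wrong coordinate of the action adds at least $\alpha/(3\delta)$ to $\Delta$. Under any algorithm, induction gives $\Pr(y_t=0)\ge1/3$.

Fix $(s,j)$ and all other hidden coordinates. Let $N_l\le n_0$ count the steps, among the first $Sn_0$, with state $(0,s)$ and $a_j=l$. Let $\mathbb P_l$ be the law when $\mathbf i_{s,j}=l$, and let $\mathbb P_0$ be the law when this coordinate gives no boost.

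All transition probabilities of $y$ lie in $[\delta,1/2]$, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le2\alpha^2\mathbb E_0[N_l]/\delta$. Pinsker's inequality, Jensen's inequality and $\sum_lN_l\le n_0$ give
$$\frac18\sum_l\mathbb E_l[N_l]\le\frac{n_0}8+n_0\sqrt{\frac{\alpha^2n_0}{8\delta}}=\frac{n_0}4.$$
For uniform $\mathbf i$, each pair $(s,j)$ is thus wrong on at least $n_0/12$ visits to $(0,s)$ in expectation. By (1), the average regret is at least
$$Sk\cdot\frac\alpha{3\delta}\cdot\frac{n_0}{12}-H=\Omega(k\sqrt{SHT})-H=\Omega(\sqrt{d\,d_{\mathcal A}HT}).\qquad∎$$
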